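\documentclass{article}
\usepackage{amsmath,amsfonts}
\usepackage[noend]{algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\qed}{\hfill\ensuremath{\Box}}
\newcommand{\simi}{\operatorname{sim}}
\newtheorem{lemmx}{Lemma}
\newtheorem{thmx}{Theorem}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed\medskip}

\begin{document}

\title{Coordinated Graph Neighborhood Sampling by the First Repeat}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graph node can be described by a few nodes sampled from its neighborhood, provided that similar neighborhoods tend to yield the same samples. The main theorem of Kutzkov's COLOGNE paper states that such coordinated $L_1$ samples can be drawn from all $k$-hop neighborhoods of a graph with $n$ nodes and $m$ edges in time $O(mk\log n)$ and space $O(n\log n)$.

We give a short proof that uses neither heavy hitter sketches nor concentration bounds. Each node draws a short list from its randomly reweighted neighborhood and returns the first node that occurs twice. A one-line integral and a symmetry give the exact sampling probabilities, and Markov's inequality gives the coordination.
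\end{abstract}

\section{Introduction}

In a discrete node embedding, every coordinate of the vector representing a node $u$ is itself a node, sampled from the vicinity of $u$. Two embeddings are compared by counting the coordinates on which they agree. Independent samples serve this purpose poorly. Two users of a social network who have the same thousand friends, and who each pick one at random, agree once in a thousand trials. The samples must therefore be \emph{coordinated}. They must also be computed without listing the neighborhoods, whose total size can be quadratic.

Kutzkov~\cite{cologne} introduced the COLOGNE framework for this problem. Its main result, Theorem~3 of that paper, concerns $L_1$ sampling, where $u$ selects $x$ in proportion to the number of short walks from $u$ to $x$. The proof divides these numbers by shared uniform random values and looks for a dominant coordinate. It has to show that such a coordinate exists and is separated from the others, that the total weight is concentrated, and that a frequent items summary still finds the coordinate after many merges.

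We keep the reweighting but simply draw from the reweighted neighborhood until some node repeats. Our contributions are the following:
\begin{itemize}
\item {\bf An elementary proof.} We prove the $L_1$ sampling theorem from basic properties of the Poisson process. The only data structure is a running total stored together with one node.
\item {\bf The full statement.} The argument in~\cite{cologne} produces a sample with constant probability and determines its distribution up to constant factors. Here every node always receives a sample, the distribution is exactly the stated one, and the time and space bounds hold in the worst case.
\end{itemize}
The separate statements on $L_0$ and $L_2$ sampling in~\cite{cologne} are not the subject of this paper.

\section{Organization of the paper}

Section~\ref{sec:notation} fixes the notation and recalls the facts we need. Section~\ref{sec:main} contains the algorithm and the whole proof. Some variants follow in Section~\ref{sec:ext}, the origins of the ideas in Section~\ref{sec:previous}, and open questions in Section~\ref{sec:concl}.

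\section{Notation and overview of techniques}\label{sec:notation}

Let $G=(V,E)$ be a connected undirected graph with $n\ge 2$ nodes, $m$ edges and adjacency matrix $A$, and let $k\ge1$. We write $N(u)$ for the neighbors of $u$ and $N_k(u)$ for the nodes within distance $k$ of $u$. As in~\cite{cologne}, a real number occupies one word, an arithmetic operation or a uniform random number costs constant time, and the read-only input does not count towards the space.

\paragraph{Frequency vectors}
Let $\mathbf f^k_u[x]$ be the number of walks of length at most $k$ from $u$ to $x$. Thus $\mathbf f^k_u$ is row $u$ of $\sum_{i=0}^kA^i$, and its support is $N_k(u)$. A walk is either empty or begins with a step to a neighbor, so with $\mathbf e_u$ the unit vector at $u$,
\begin{equation}\label{eq:rec}
\mathbf f^0_u=\mathbf e_u,\qquad \mathbf f^i_u=\mathbf e_u+\sum_{v\in N(u)}\mathbf f^{i-1}_v .
\end{equation}

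\paragraph{Coordinated $L_1$ sampling}
Put
$$p_u(x)=\frac{\mathbf f^k_u[x]}{\|\mathbf f^k_u\|_1},\qquad \simi(u,v)=\sum_{x\in V}\min\big(p_u(x),p_v(x)\big).$$
The task is to give every node $u$ a sample $s_u$ with distribution $p_u$ such that $\Pr[s_u=s_v]\sim\simi(u,v)$ for all $u,v$. As in the proof in~\cite{cologne}, the sign $\sim$ means equality up to absolute constant factors. Section~\ref{sec:disc} shows that a constant factor cannot be avoided.

\paragraph{Poisson processes}
The first two arrival times $a<b$ of a Poisson process of rate $\lambda$ satisfy
$$\Pr[a<t]\le\lambda t,\qquad \Pr[b>t]=(1+\lambda t)e^{-\lambda t},\qquad \mathbb E[b]=2/\lambda .$$
If finitely many labels $x$ arrive according to independent Poisson processes of rates $\lambda_x$, then the labels in order of arrival are independent draws from the distribution proportional to $\lambda_x$. We use these processes only in the analysis.

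\section{First-repeat sampling}\label{sec:main}

The algorithm is shown in Figure~\ref{fig:alg}. Its subroutine {\sc Draw} evaluates~\eqref{eq:rec}, keeping for each vector only its total weight and one random coordinate. Every call uses fresh coins.

\begin{figure}[ht]
{\sc Draw}$(w)$
\begin{algorithmic}[1]
\FOR{$i=0$ to $k$}
\STATE Set $(W^i_u,Y^i_u)\gets(w_u,u)$ for all $u\in V$
\IF{$i\ge1$}
\FOR{each $u\in V$ and $v\in N(u)$}
\STATE $W^i_u\gets W^i_u+W^{i-1}_v$
\STATE With probability $W^{i-1}_v/W^i_u$ set $Y^i_u\gets Y^{i-1}_v$
\ENDFOR
\ENDIF
\ENDFOR
\STATE {\bf Return} $Y^k_u$ for all $u\in V$
\end{algorithmic}
\medskip
{\sc First-Repeat Sampling}
\begin{algorithmic}[1]
\STATE Let $\ell=\lceil\ln n\rceil+9$, and choose independent uniform $r_x\in(0,1]$ for $x\in V$
\STATE Call {\sc Draw} with all $w_x=1$, giving each $u$ a \emph{default} node $d_u$
\STATE Call {\sc Draw} $\ell+1$ times with $w_x=1/r_x$, giving each $u$ a list of $\ell+1$ nodes
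\FOR{each $u\in V$}
\STATE Read the list of $u$ in order until one of the following happens:\\
\quad (a) a node is read for the second time; then $s_u$ is this node\\
\quad (b) $\ell$ distinct nodes other than $d_u$ have been read; then $s_u=d_u$
\ENDFOR
\end{algorithmic}
\caption{Coordinated $L_1$ sampling. One of (a) and (b) always happens within $\ell+1$ entries.}\label{fig:alg}
\end{figure}

\begin{lemmx}\label{lem:draw}
For fixed positive weights $w$, {\sc Draw}$(w)$ takes time $O(mk)$ and space $O(n)$. For each $u$ it returns the node $x$ with probability proportional to $\mathbf f^k_u[x]\,w_x$.
\end{lemmx}
\begin{proof}
Say that $(W,Y)$ represents a vector $\mathbf g$ if $W=\sum_x\mathbf g[x]w_x$ and $\Pr[Y=x]=\mathbf g[x]w_x/W$. The pair $(w_u,u)$ represents $\mathbf e_u$. Suppose that $(W,Y)$ and $(W',Y')$ represent $\mathbf g$ and $\mathbf g'$, and that a fresh coin replaces $Y$ by $Y'$ with probability $W'/(W+W')$. The result is $x$ with probability $(\mathbf g[x]+\mathbf g'[x])w_x/(W+W')$, even if $Y$ and $Y'$ are dependent. By~\eqref{eq:rec} and induction, $(W^i_u,Y^i_u)$ therefore represents $\mathbf f^i_u$ at the end of round $i$. A round takes time $O(m)$ and needs only the pairs of the preceding round.
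\end{proof}

\subsection{$L_1$ sampling}

The intuition is as follows. A node $x$ with a very small $r_x$ repeats early in the lists of both $u$ and $v$, which coordinates the samples. In an infinite list, the first repeat would have distribution exactly $p_u$. Cutting the list short could introduce a bias, and this is why rule~(b) does not count $d_u$. With that rule, a default $y$ is replaced by $x$ exactly as often as a default $x$ is replaced by $y$.

\begin{thmx}[Theorem 3 of~\cite{cologne}]\label{thm:main}
In time $O(mk\log n)$ and space $O(n\log n)$, {\sc First-Repeat Sampling} computes a node $s_u\in N_k(u)$ for every $u\in V$ such that, for all $u,v,x\in V$,
$$\Pr[s_u=x]=\frac{\mathbf f^k_u[x]}{\|\mathbf f^k_u\|_1}\qquad\text{and}\qquad \frac1{16}\simi(u,v)\le\Pr[s_u=s_v]\le\simi(u,v).$$
\end{thmx}
\begin{proof}
There are $O(\log n)$ calls to {\sc Draw}, and each list is read in time $O(\log n)$ using one reusable array of $n$ marks. This gives the time and space bounds.

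Fix $u$, write $p=p_u$, and consider only nodes in $N_k(u)$. By Lemma~\ref{lem:draw}, $d_u$ has distribution $p$, and it is independent of $r$ and of the list. Given $r$, the list entries are independent draws proportional to $p(x)/r_x$. We may thus generate the list by letting each node $x$ arrive according to its own Poisson process of rate $p(x)/r_x$. Let $a_x<b_x$ be the first two arrival times of $x$. The triples $(r_x,a_x,b_x)$ of different nodes are independent, and ties have probability zero. Averaging over $r_x$, we get for $t>0$
\begin{equation}\label{eq:exp}
\Pr[b_x>t]=\int_0^1\Big(1+\frac{p(x)t}{r}\Big)e^{-p(x)t/r}\,dr=\Big[\,r\,e^{-p(x)t/r}\Big]_{r=0}^{r=1}=e^{-p(x)t}.
\end{equation}
So $b_x$ is exponential with rate $p(x)$.

\emph{Sampling probability.} Let $x\ne y$. When $d_u=y$, we have $s_u=x$ if and only if $x$ is the first node to repeat and at most $\ell-2$ nodes outside $\{x,y\}$ arrive before time $b_x$. Let $q_{\{x,y\}}(t)$ be the probability that by time $t$ no node outside $\{x,y\}$ has repeated and at most $\ell-2$ of them have arrived. Conditioning on $b_x=t$ and using~\eqref{eq:exp} for both $x$ and $y$,
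$$\Pr[d_u=y,\ s_u=x]=p(y)\int_0^\infty p(x)e^{-p(x)t}\,e^{-p(y)t}\,q_{\{x,y\}}(t)\,dt .$$
This is symmetric in $x$ and $y$. Hence $(d_u,s_u)$ and $(s_u,d_u)$ have the same distribution, and $\Pr[s_u=x]=\Pr[d_u=x]=p(x)$.

\emph{Coordination.} Fix also $v$ and $x$, and put $\mu=\min(p_u(x),p_v(x))$. The theorem follows by summing over $x$ once we show
$$\mu/16\le\Pr[s_u=s_v=x]\le\mu .$$
The upper bound follows from the sampling probabilities. For the lower bound assume $\mu>0$, and let $\mathcal E$ be the event $r_x\le\mu/8$.

Condition on $r_x$ and on $b_x=t$, which does not affect the other nodes. If $s_u\ne x$, then before time $t$ either another node repeats or at least $\ell-1$ other nodes arrive. By~\eqref{eq:exp}, the first event has probability at most $\sum_zp(z)t=t$. The expected number of other nodes that arrive is
$$\sum_{z\ne x}\Pr[a_z<t]\le\sum_{z\ne x}\Big(\frac1n+\int_{1/n}^1\frac{p(z)t}{r}\,dr\Big)\le1+t\ln n .$$
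By Markov's inequality, $s_u\neq x$ thus has conditional probability at most $t+(1+t\ln n)/(\ell-1)$. This bound is affine and increasing in $t$, and $\mathbb E[b_x\mid\mathcal E]=2\,\mathbb E[r_x\mid\mathcal E]/p(x)=\mu/(8p(x))\le1/8$. Therefore
$$\Pr[s_u\ne x\mid\mathcal E]\le\frac18+\frac{8+\ln n}{8(\ell-1)}\le\frac14 .$$
The same holds for $v$. A union bound gives $\Pr[s_u=s_v=x]\ge\frac12\Pr[\mathcal E]=\mu/16$.
\end{proof}

\subsection{Discussion}\label{sec:disc}

The lists of different nodes are dependent even given $r$, because {\sc Draw} copies samples along edges. This does no harm, since the proof analyzes one list at a time and combines two nodes only through the final union bound.

A later version of the theorem~\cite[Theorem 2]{lone} prints an equality sign in place of $\sim$. The next statement shows that neither equality nor asymptotic equality is possible, whatever the running time. So the constant-factor form of~\cite{cologne} is the right one.

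\begin{thmx}\label{thm:lb}
Let $k=1$. For every $n$ divisible by $4$ there is a connected graph on $n$ nodes on which any samples with distributions $p_u$ satisfy $\Pr[s_u=s_v]\le1/2$ for some pair with $\simi(u,v)=2/3$.
\end{thmx}
\begin{proof}
Place $n/4$ nodes at each corner of a square, and join two nodes unless they lie at opposite corners. Then $p_u$ is uniform on the nodes of three corners. Choose one node from each corner. All six pairs of chosen nodes have similarity $2/3$. No node lies in all four neighborhoods, so the four samples never all coincide, and at most three pairs agree. Hence some pair agrees with probability at most $1/2$.
\end{proof}

\section{Extensions}\label{sec:ext}

The proof of Theorem~\ref{thm:main} uses the graph only through Lemma~\ref{lem:draw}, so the variants considered in~\cite{cologne} carry over.

\paragraph{Graph streams.}
The calls to {\sc Draw} can run side by side, and a round can process the edges in any order. The algorithm then makes $k$ passes over the edges and uses space $O(n\log n)$.

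\paragraph{Weights, decay and direction.}
Suppose that the term $\mathbf f^{i-1}_v$ in~\eqref{eq:rec} carries a nonnegative coefficient, such as an edge weight or a decay factor. It suffices to multiply $W^{i-1}_v$ by that coefficient in both lines where it is used. For directed graphs, $N(u)$ is the set of out-neighbors. For disconnected graphs, $m$ becomes $m+n$ in the running time.

\section{Previous work}\label{sec:previous}

\subsection{Coordinated sampling from graphs}
The closest work is Kutzkov's~\cite{cologne,lone}. The two papers give essentially the same proof of the theorem, and we know of no other. From them we take the propagation of summaries along edges, the shared weights $1/r_x$, and the idea that $u$ and $v$ agree on $x$ when $r_x$ is small compared with both $p_u(x)$ and $p_v(x)$. That proof also uses a product estimate to isolate one heavy node, Hoeffding's inequality, the guarantee of the {\sc Frequent} algorithm, and the theorem that its summaries can be merged~\cite{mergeable}. None of these is needed here.

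Lemma~\ref{lem:draw} is standard. It is weighted reservoir sampling~\cite{chao} applied to~\eqref{eq:rec}, and is close to the sampling from nonnegative matrix products of Cohen and Lewis~\cite{cohenlewis}.

\subsection{Sampling from streams and from explicit vectors}
Division by uniform random numbers comes from streaming $L_p$ samplers~\cite{ako,jst}. In such samplers the event of failure can depend on the sampled item and so bias the output. Jayaram and Woodruff~\cite{jw} make this bias polynomially small by duplicating coordinates. Pettie and Wang~\cite{pw} obtain exact samplers by combining hash values and fresh randomness into exponential variables. In the $L_1$ case their sampler reduces to reservoir sampling, which ignores the hash values.

When the distributions are given explicitly, agreement probability at least $\simi/(2-\simi)$ is achievable~\cite{kt,holenstein}. This is optimal in the worst case~\cite{bavarian}, and Theorem~\ref{thm:lb} realizes a small instance of that known obstruction in a graph.

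\subsection{Repeated values}
Equation~\eqref{eq:exp} is the classical fact that a uniform variable times an independent Gamma$(2)$ variable is exponential. It also underlies Ioffe's consistent weighted sampling~\cite{ioffe,wu}, which needs the weights explicitly. Poisson processes are a standard tool for studying first repeats in birthday problems~\cite{holst,camarri}. Preserving a distribution through symmetric exchanges is the detailed balance principle of the Metropolis algorithm~\cite{metropolis}. To our knowledge, the new ingredients are the use of the first repeat as a coordinated sample and the stopping rule that keeps it exact.

\section{Conclusions and future work}\label{sec:concl}

Exact coordinated $L_1$ sampling reduces to $O(\log n)$ ordinary weighted draws per node, and no frequency has to be estimated. We leave two questions open:
\begin{enumerate}
\item Can the guarantees of Theorem~\ref{thm:main} be achieved in time $O(mk)$ and space $O(n)$?
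\item Is there a comparably simple argument for $L_2$ sampling within the bounds stated in Theorem~4 of~\cite{cologne}? Ours relies on the sampling weights being additive in~\eqref{eq:rec}, which fails for their squares.
\end{enumerate}

\end{document}
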